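\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTn}{\mathrm{OPTn}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }
\begin{document}
\title{The Complexity of Splitting Server Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A supplier divides a fixed service rate among observable queues and sets a toll for each. We ask how much of the optimal revenue it can obtain in polynomial time. Let $\nu$ be the longest queue that a customer would tolerate at the undivided server. For fixed-size jobs, with arrivals given as a weighted list of scenarios, we achieve the approximation ratio $O(\nu^{2/3}\log^5\nu)$. The exponent $2/3$ is optimal unless P${}={}$NP: it is NP-hard to tell whether splitting gains nothing or gains a factor above $\nu^{2/3-\varepsilon}$. For Poisson arrivals, with fixed or identically distributed exponential job sizes, we achieve a constant ratio.
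\end{abstract}

\section{Introduction}
Consider a supplier that owns some computing capacity and knows its demand. It may run one fast server at one price. It may also open several slower servers at different prices, hoping that hurried customers will pay to avoid the cheap queues. These servers interact, since an expensive one sells only while the cheaper ones are unattractive. The supplier would like to know whether to split, and how.

We use the multi-server version of Naor's model \cite{naor} studied by Shen \cite{shen}. A \emph{splitting strategy} consists of finitely many first-come-first-served servers with rates $\mu_j>0$ and tolls $\theta_j\ge0$, where $\sum_j\mu_j\le\mu$. Any spare rate can be given to a server with a prohibitive toll. We write $s_j=1/\mu_j$ for the service time. A customer has a reward $R>0$ and a waiting cost $c>0$. On arrival she sees the \emph{delay} $d_j$ of every server, which includes her own service. She joins a server that maximizes $R-\theta_j-cd_j$, or balks with utility $0$ if that is better. Ties are broken by any fixed deterministic rule computable in polynomial time. Put
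\[
\nu=\max\{2,\ \mu\cdot\max R/c\},
\]
where the inner maximum is over all customers. Up to rounding, this is Naor's joining threshold for the most patient customer. Nobody joins a server of rate below $\mu/\nu$, so at most $\nu$ servers are ever used.

Shen \cite{shen} shows that splitting cannot increase revenue when jobs have a fixed size and all tolls are equal, whatever the arrivals. That paper asks where the boundary of profitable splitting lies, and how to find good rates and tolls. We answer the computational form of both questions.
\begin{itemize}
\item For fixed-size jobs and general arrivals, given as weighted scenarios, the boundary is NP-hard to locate, even with a gap of $\nu^{2/3-\varepsilon}$ (Theorem~\ref{thm:hard}).
\item In the same setting, a polynomial-time algorithm matches this gap up to lower-order factors (Theorem~\ref{thm:alg}).
\item For Poisson arrivals, with fixed or identically distributed exponential sizes, a constant fraction of the optimum can be found in polynomial time (Theorem~\ref{thm:poisson}).
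\end{itemize}

Earlier work on dividing and pricing capacity treats customers who respond to average congestion \cite{bodas,chau}, customers assigned by a planner \cite{cao}, or loss systems \cite{hassin}. We know of no earlier approximation threshold for choosing the rates and tolls of observable queues. The closest hardness results are those of Briest and Krysta \cite{briest} for unit-demand pricing and of Aouad, Farias, Levi and Segev \cite{aouad} for assortments. We borrow their idea of encoding independent sets by geometrically increasing prices and decreasing weights. In their problems the instance lists the products that each customer considers. Here the supplier designs the products and everyone sees all of them, so the graph has to be encoded in the queue dynamics. This also changes the answer: the threshold in \cite{aouad} is nearly linear in the number of products.

\section{Splitting strategy for G/D/1 queues: hardness}
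In this section and the next, every job has size $1$. Suppose that the last job accepted by server $j$ completes at time $f_j$. A customer who arrives at time $t$ is offered the completion time $\max\{t,f_j\}+s_j$, which we call the \emph{quote}. Her delay is the quote minus $t$. The quote of a server never decreases.

\begin{definition}[general fixed-size arrivals]
An instance consists of $\mu$ and finitely many \emph{days}. A day has a positive weight and a finite list of customers $(t,R,c)$ with nondecreasing arrival times $t$. It starts with empty servers, and its customers decide in list order. All numbers are rationals written in binary. The revenue $\Rev(\cS)$ of a strategy $\cS$ is the weighted sum of its daily toll receipts.
\end{definition}

The weights may be read as probabilities of scenarios, or as the frequencies of well-separated patterns in one long arrival list.

\begin{definition}[OPT and OPTn]
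$\OPT$ is the supremum of the revenue over all splitting strategies. $\OPTn$ is the supremum over single servers of rate $\mu$.
\end{definition}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,2/3)$. For general fixed-size arrivals, it is NP-hard to distinguish
\[
\OPT=\OPTn\qquad\text{from}\qquad \OPT>\nu^{2/3-\varepsilon}\,\OPTn .
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a strategy with revenue at least $\OPT/\nu^{2/3-\varepsilon}$.
\end{theorem}

We use the theorem of H\aa stad \cite{hastad} and Zuckerman \cite{zuckerman}: for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^{\delta}$.

Fix a positive rational $\delta\le\varepsilon/4$ and a graph $H$ on $\{1,\dots,n\}$, with $n$ large. Take a prime $P=2p+1$ with $n^{1/3}\le P\le 2\lceil n^{1/3}\rceil$, and put
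\[
a=\lceil n^{1-\delta}\rceil,\qquad \mu=\frac{a}{P-1},\qquad Q=n^6,\qquad Z=\lceil n^{1/3+2\delta}\rceil .
\]
Give the vertices distinct vectors $x_v\in\mathbb F_P^3$. There is one day for each vertex $u$ and each $z=(z_0,z')\in\mathbb F_P\times\mathbb F_P^3$, with weight $Q^{-3u}P^{-4}$. On this day, for $v<u$, let
\[
\xi_v=\begin{cases}(z_0+\langle z',x_v\rangle)\bmod P&\text{if $uv$ is an edge,}\\0&\text{otherwise,}\end{cases}
\qquad b_v=\xi_v-(n+2-v)P .
\]
The integers $b_v$ are strictly increasing and less than $-P$. For uniform $z$, the variables $\xi_v$ of the neighbours of $u$ are pairwise independent and uniform on $\{0,\dots,P-1\}$.

A \emph{$v$-blocker} is a customer with $c=Q^{3v+1}$ and $R=(P+3)c$. Day $(u,z)$ has three parts, of which the first two are empty if $u=1$.
\begin{enumerate}
\item \emph{Waves.} At each integer time $t\in[b_1,-p-1]$ there arrive $2n$ $v$-blockers, where $v<u$ is the largest index with $b_v\le t$.
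\item \emph{Closers.} At time $0$ there arrives one $v$-blocker for each $v=u-1,\dots,1$, in this order.
\item \emph{Buyer.} At time $P-1$ there arrives a customer with $c=Q^{3u}$ and $R=(P+1)c$.
\end{enumerate}
Each day has at most $n^3$ customers, and the instance can be built in polynomial time.

\begin{lemma}\label{lem:hard}
If $H$ has an independent set of size $a$, some strategy with $a$ servers earns at least $a/4$. If the independence number of $H$ is at most $n^\delta$, every strategy earns at most $Z$. For every $H$, a single server earns at most $Z$.
\end{lemma}

Say that a server has \emph{level} $v$ if its toll lies in $[Q^{3v-1},(P+1)Q^{3v}]$ and its service time is at most $P+1$. These toll ranges are disjoint. A $w$-blocker with $w<v$ cannot afford a server of level $v$. A $w$-blocker with $w\ge v$ has positive utility there whenever the delay is at most $P+2$. No blocker accepts a delay above $P+3$. We prove the lemma in five steps.

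\step{1} Consider day $(u,z)$ and a server of level $v<u$ with service time $s$. The jobs that it takes from the waves complete at times $b_v+s,\ b_v+2s,\dots,f$, where
\begin{equation}\label{eq:waves}
f\le p+3\qquad\text{and}\qquad f+s>p+2 .
\end{equation}
\begin{proof}
The server is unused before $b_v$. Any server $j$ takes at most $(P+3)\mu_j$ customers of one wave. Since $(P+3)\mu<2n$, somebody in every wave balks. After a wave at time $t\ge b_v$, our server's quote therefore exceeds $t+P+2$. As $s\le P+1$, it is still busy at time $t+1$. So it works without a break from $b_v$ onward. The last wave comes at $-p-1$, which gives \eqref{eq:waves}.\qed
\end{proof}

\step{2} An independent set $I$ of size $a$ yields revenue at least $a/4$.
\begin{proof}
For each $v\in I$, open a server with service time $s_v=P-v/(4n^2)$ and toll $Q^{3v}/4$. It has level $v$, and the rates sum to at most $\mu$.

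Consider a day $(u,z)$ with $u\in I$, and let $v\in I$, $v<u$. Then $\xi_v=0$, so $b_v+(n+2-v)s_v\in[-1,0]$. The next term of this progression exceeds $p+3$. By Step 1, server $v$ is idle when the closers start to arrive.

Suppose that it is still idle when the closer of index $v$ decides. She cannot afford a server of larger index. At a server of smaller index her delay is longer by at least $1/(4n^2)$, which costs her more than the toll of $v$. So she joins $v$. In any case, then, server $v$ takes a job at time $0$. Its delay at time $P-1$ is at least $2s_v-(P-1)\ge P+\frac12$.

Server $u$ is idle when the buyer arrives, and its toll plus waiting cost is at most $(P+\frac14)Q^{3u}$. Servers of larger index are unaffordable. Hence she pays $Q^{3u}/4$. Summing with the weights gives $a/4$.\qed
\end{proof}

Now fix an arbitrary strategy. For each level $v$ that occurs, choose a fastest server of that level, call it server $v$, and let $s_v$ be its service time. Let $d_v$ be its delay when the buyer arrives. Put $U_x=\{v:s_v\le x\}$. On day $(u,z)$, say that $u$ \emph{wins at} $x$ if $u\in U_x$ and $d_v>x$ for all $v\in U_x$ with $v<u$. All these servers $v$ are then busy after time $P-1$. By \eqref{eq:waves}, each of them has taken a closer who completes in $(P-1,P+3]$.

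\step{3} The revenue is at most
\begin{equation}\label{eq:integral}
1+\int_0^{P+1}\sum_u\Pr_z[u\text{ wins at }x]\,dx .
\end{equation}
\begin{proof}
The blockers contribute at most $n^4(P+3)Q^{-2}\le\frac12$. Suppose that the buyer of day $(u,z)$ pays $\theta\ge Q^{3u-1}$. Her server has level $u$, so her delay is at least $s_u$. She weakly prefers it to balking and to each server $v<u$, whose toll is at most $Q^{3u-1}$. Therefore
\[
\theta Q^{-3u}\le\frac1Q+\min\Big\{P+1,\min_{v<u}d_v\Big\}-s_u
\le\frac1Q+\int_0^{P+1}\mathbb I[u\text{ wins at }x]\,dx .
\]
The last expression also bounds $\theta Q^{-3u}$ when $\theta<Q^{3u-1}$. Average over $z$ and sum over $u$.\qed
\end{proof}

\step{4} For $x\ge64$, the integrand in \eqref{eq:integral} is at most $5\beta(1+\ln n)$, where $\beta$ is the independence number of $H$.
\begin{proof}
For $u\in U_x$, let $k_u$ be the number of its smaller neighbours in $U_x$. Since $d_v\le s_v+4$, the vertex $u$ can win only if each such neighbour $v$ has $s_v>60$. Assume this. Call a value of $\xi_v$ \emph{good} if the progression $\{b_v+ks_v:k\ge1\}$
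\begin{itemize}
\item[(i)] meets $[0,p+2]$, and
\item[(ii)] avoids $(P-1,P+3]$.
\end{itemize}
By (i) and \eqref{eq:waves}, server $v$ has $f\ge0$, so any closers that it takes continue the progression. By (ii), it is then idle at time $P-1$. So one good value prevents $u$ from winning.

The progression always meets $[-p,p+2]$, whose length is $P+1\ge s_v$. Hence, for each $\xi\in\{0,\dots,p-1\}$, at least one of $\xi$ and $\xi+p$ satisfies (i). A term can violate (ii) only if $ks_v-(n+2-v)P\in(0,P+3]$. This allows at most $(P+3)/s_v+1\le 3P/s_v$ values of $k$, and each excludes at most four values of $\xi_v$. So at least $p-P/5\ge P/4$ values are good.

The number of neighbours with a good value has mean at least $k_u/4$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives
\[
\Pr_z[u\text{ wins at }x]\le\min\{1,4/k_u\}\le 5/(k_u+1).
\]
The vertices of $U_x$ with $k_u\le k$ can be coloured greedily with $k+1$ colours, so there are at most $(k+1)\beta$ of them. Thus the $i$-th smallest of the numbers $k_u+1$ is at least $i/\beta$. Summing proves the claim.\qed
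\end{proof}

\step{5} For $x<64$, the integrand in \eqref{eq:integral} is at most $1+20\sqrt{n/P}$.
\begin{proof}
Write $U_x=\{v_1<v_2<\cdots\}$. Suppose that $v_i$, with $i\ge2$, wins on some day. Some closer joins server $v_{i-1}$ at a quote above $P-1$. Her index is at least $v_{i-1}$, so at most $v_i-v_{i-1}$ closers have arrived by then.

At that moment the cheaper servers $v_1,\dots,v_{i-2}$ also have quotes above $P-1$. By \eqref{eq:waves}, all of $v_1,\dots,v_{i-1}$ offered the first closer a quote of at most $p+67$. Each accepted closer raises a quote by less than $64$. So each of these servers has taken at least $(p-67)/64\ge P/200$ closers. It follows that
\[
v_i-v_{i-1}\ge (i-1)P/200 .
\]
If $k$ indices $i\ge2$ satisfy this inequality, then $n\ge k^2P/400$.\qed
\end{proof}

If $\beta\le n^\delta$, Steps 3--5 bound the revenue by $O(\sqrt{n/P}+P\beta\log n)$, which is at most $Z$ for large $n$. For a single server we have $|U_x|\le1$, so \eqref{eq:integral} is at most $P+2\le Z$. This proves \textbf{Lemma \ref{lem:hard}}.

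\begin{proof}[Theorem \ref{thm:hard}]
Let $\Theta$ be twice the largest reward so far. Add one day of weight $2Z/\Theta$ with a single customer, who has $c=2\Theta\mu^2(P+3)$ and $R=c/\mu+\Theta$. She pays at most $\Theta$. A server that she joins has rate at least
\[
\Big(\frac1\mu+\frac\Theta c\Big)^{-1}\ge\mu-\frac1{2(P+3)},
\]
which leaves every other server too slow to be used. So if she pays more than $\Theta/2$, the other days bring nothing and the total is at most $2Z$. Otherwise her day contributes at most $Z$. The undivided server with a toll just below $\Theta$ earns almost $2Z$.

By Lemma~\ref{lem:hard}, $\OPTn=2Z$ for every $H$, and $\OPT=2Z$ if $\beta\le n^\delta$. If $\beta\ge a$, then $\nu=\mu(P+3)\le n$ gives
\[
\OPT\ge a/4>n^{2/3-4\delta}\cdot2Z\ge\nu^{2/3-\varepsilon}\,\OPTn .
\]
An algorithm with ratio $\nu^{2/3-\varepsilon}$ would earn more than $2Z$ in the second case and not in the first.\qed
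\end{proof}

\section{Splitting strategy for G/D/1 queues: a matching algorithm}
We now show that the exponent $2/3$ can be reached.

\begin{theorem}\label{thm:alg}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. For general fixed-size arrivals, the algorithm returns a strategy whose revenue is at least
\[
\frac{\Rev(\cS)}{C\,m^{2/3}\log^5\nu}
\]
for every $m\ge1$ and every strategy $\cS$ in which $m$ servers are used. In particular, its approximation ratio is $O(\nu^{2/3}\log^5\nu)$.
\end{theorem}

Rescale time so that $\mu=1$, and put $L=\lceil\log_2\nu\rceil+1$. Powers of two may have negative exponents.

\begin{definition}[ladder]
For $Kr\le1$, a \emph{$(K,r)$-ladder} is a strategy with at most $K$ servers, all of rate $r$, whose tolls are distinct powers of two. Let $Y(\phi)$ be the weighted number of customers who pay at least $\phi$ in it.
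\end{definition}

\begin{definition}[guaranteed value]
Fix $K$ and $r$. Let $y(\phi',\phi)$ be the infimum of $Y(\phi)$ over all $(K,r)$-ladders that have the toll $\phi$ and no toll strictly between $\phi'$ and $\phi$. The \emph{guaranteed value} of a ladder with tolls $\phi_1<\phi_2<\cdots$ is $V=\sum_i\phi_i\,y(\phi_{i-1},\phi_i)$, where $\phi_0=0$.
\end{definition}

Unlike revenue, guaranteed value is a sum of terms that each involve only two adjacent tolls. This is what will allow us to optimize it.

\begin{lemma}\label{lem:ladder}
Let $\cS$ have positive revenue and use $m$ servers. Some $(K,r)$-ladder has guaranteed value $\Omega\big(\Rev(\cS)/(m^{2/3}L^5)\big)$, where $K$ is at most the number of listed customers and $r$ is a power of two in $[1/\nu,1]$.
\end{lemma}

We first find $\alpha\le m$ toll levels of $\cS$ that each earn at least some amount $\rho$. A parameter $A$ compares waiting costs with tolls at these levels. One server then earns about $\rho A$, and a longer ladder handles the case where $A$ is below about $\alpha^{1/3}$. The proof has six steps.

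\step{1} We select a uniform part of the revenue of $\cS$.

In this section a server has \emph{level} $v$ if its toll lies in $[2^v,2^{v+1})$. Order the servers of each level by nonincreasing rate. Consider a customer who pays $\theta>0$ in $\cS$ and has delay $d$. Put $g=\theta/(2c)$, so that $d\ge1$ and $d+2g\le R/c\le\nu$. Label her with
\begin{itemize}
\item the parity of her server's level;
\item the smallest power of two $D\ge d+g$;
\item the smallest power of two $G\ge\max\{g,1\}$;
\item the smallest power of two $\gamma$ that is at least the total rate of the servers of that level, up to and including hers.
\end{itemize}
There are at most $2L^3$ labels. Fix one that brings the most revenue, and sort the levels by their revenue from this label. At most $\nu$ levels occur, and $1+\ln\nu\le L$. By comparison with the harmonic series, there are $\alpha$ levels that each earn at least $\rho$ from this label, where
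\begin{equation}\label{eq:rho}
\alpha\rho\ge \Rev(\cS)/(2L^4).
\end{equation}
Call these levels \emph{kept}. Call their customers with this label \emph{targets}. For a kept level $v$, let $\sigma_v\le D$ be the smallest service time of a server that serves one of its targets. The labels give the following facts.
\begin{itemize}
\item[(a)] The targets of level $v$ have total weight at least $\rho/2^{v+1}$. Each has $c\ge2^v/(2G)$ and $R>c(d+g)>cD/2$.
\item[(b)] On one day, at most $2\gamma T$ targets of level $v$ arrive in a closed interval of length $T\ge D$. Indeed, servers of total rate at most $\gamma$ serve all of them within a period of length $T+D$.
\item[(c)] The servers of level $v$ with service time at most $\sigma_v$ have total rate above $\gamma/2$.
\item[(d)] We have $\gamma D\ge1$, $\gamma\le1$, $\alpha\gamma\le2$ and $\alpha\le\min\{m,D\}$.
\end{itemize}
Put $A=D/G\ge1$. We now follow the same customers in a ladder.

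\step{2} Suppose that a ladder has a server of rate $r$ and toll $\phi$, and let $1/r\le h\le D$. The targets of a given level who see a delay above $h$ at this server have total weight at most $\frac{4\gamma D}{rh}\,Y(\phi)$.
\begin{proof}
Fix a day. Let $t_1$ be the first arrival time of such a target, and let $t_{i+1}$ be the first one after $t_i+D$. By (b), each interval $[t_i,t_i+D]$ contains at most $2\gamma D$ of them. Since its delay at $t_i$ exceeds $h$, the server completes at least $\lfloor rh\rfloor\ge rh/2$ jobs in $(t_i,t_i+h]$. These intervals are disjoint. Sum over $i$ and over the days.\qed
\end{proof}

\step{3} Some $(1,1)$-ladder has guaranteed value at least $\rho A/272$.
\begin{proof}
Take a kept level $v$, the toll $\phi=2^vA/8$, and $h=\max\{1,D/4\}$. A target of level $v$ who sees a delay of at most $h$ joins. For $D\ge4$, this is because (a) gives $\phi+ch\le cD/2<R$. Otherwise $D=2$, and then $\phi<\theta$ and $h\le d$. By Step 2, the other targets of level $v$ have weight at most $16Y(\phi)$. Hence $17Y(\phi)\ge\rho/2^{v+1}$.\qed
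\end{proof}

Let $K=\lfloor(\alpha/(2^{10}L))^{1/3}\rfloor$. By \eqref{eq:rho} and $\alpha\le m$, it suffices to find a guaranteed value of $\Omega(\rho(K+1))$. Step 3 does this if $K\le8A$. From now on assume $K>8A$. Then $G>1$, since otherwise $A=D\ge\alpha\ge K$. So every target has $g>G/2$.

\step{4} We construct a $(K,r)$-ladder.

Put $r=16\gamma A$ and $B=2^9LK^2$. Then
\[
Kr\le 32KA/\alpha\le1,\qquad B\ge2^{12}LKA,\qquad (K+1)B\le\alpha .
\]
Group the lowest $(K+1)B$ kept levels, in increasing order, into blocks $0,\dots,K$ of size $B$. In block $i$, choose a level $u_i$ such that $M_i=\sigma_{u_i}$ is a median of the values $\sigma_v$ of that block. For $1\le i\le K$ put
\[
\eta_i=M_i-M_{i-1}+G/2 .
\]
These numbers sum to at least $KG/2-D\ge3KG/8$. Those below $G/4$ contribute at most $KG/4$. So there is a set $I$ of indices, all congruent modulo $3$, such that
\begin{equation}\label{eq:eta}
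\eta_i\ge G/4\quad(i\in I),\qquad \sum_{i\in I}\eta_i\ge KG/24 .
\end{equation}
For $i\in I$, let $h_i$ be the largest power of two not exceeding $\eta_i$. Then $h_i\ge G/4$ and $h_i>\eta_i/2$. Every target of level $u_i$ satisfies
\begin{equation}\label{eq:gap}
D\ge d+g>M_i+G/2\ge M_{i-1}+h_i .
\end{equation}
Our ladder has the tolls $\phi_i=2^{u_i}h_i/(8G)$ for $i\in I$. Note that $2^{u_i}/32\le\phi_i\le2^{u_i}\nu$.

If $i'<i$ both lie in $I$, the whole of block $i-2$ separates block $i'$ from block $i-1$. Kept levels differ by at least $2$, and $4^B>32\nu^2$. Hence $\phi_{i'}<\phi_i$, and $\phi_{i'}\le2^v/\nu$ for every level $v$ of block $i-1$.

\medskip
Fix $i\in I$, and write $u=u_i$, $h=h_i$ and $\phi=\phi_i$. Consider \emph{any} $(K,r)$-ladder that has the toll $\phi$ and whose smaller tolls are at most $2^v/\nu$ for all $v$ in block $i-1$. Call its servers with toll below $\phi$ \emph{low}. Call a target of level $u$ \emph{tempted} if she sees a delay of at most $h/2$ at some low server.

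\step{5} The tempted targets have total weight at most $2Y(\phi)$.
\begin{proof}
Fix a day and a tempted target, who arrives at time $t$. We will find many customers whom $\cS$ serves around time $t$ and who pay at least $\phi$ in the ladder.

Let $\mathcal B$ be the set of servers of $\cS$ with level in block $i-1$ and service time at most $M_{i-1}$. By (c), their total rate is at least $B\gamma/4$. Their tolls are at most half of what the target pays in $\cS$. So in $\cS$ she sees a delay of at least $d+g$ at each of them. For $j\in\mathcal B$, let $f_j$ be the completion time of the last job that $j$ accepted before her. By \eqref{eq:gap},
\begin{equation}\label{eq:full}
f_j>t+h\qquad\text{and}\qquad f_j+s_j>t+D/2 .
\end{equation}

Consider the customers of the current busy period of $j$ in $\cS$, up to the one who completes at $f_j$. If some of them balk in the ladder, let $b_j$ be the completion time in $\cS$ of the last such customer. Otherwise let $b_j$ be the start of the busy period. Call the customers who complete at $b_j+s_j,\ b_j+2s_j,\dots,f_j$ the \emph{followers} of $j$. All followers join some server in the ladder.

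The balking customer, if she exists, saw only quotes above $b_j$ at the low servers, because their tolls are strictly below $\theta_j$. Quotes never decrease. So in either case all followers see low quotes of at least $b_j$, and $b_j\le t+h/2$.

A follower has $c\ge R/\nu\ge\theta_j/\nu$, so her waiting cost per unit time is at least every low toll. She arrives before the tempted target, so some low server quotes her at most $t+h/2$. If she joins a low server, she therefore completes by $t+h/2+1\le t+D$.

Let $T_j$ be the smallest of $D,2D,4D,\dots$ that is at least $\min\{t-b_j,\nu\}$. A follower of $j$ is a \emph{witness} if she completes in $\cS$ during $[t-T_j,t+2D]$. We claim that $j$ has at least $\mu_jT_j/8$ witnesses, and that each sees low quotes of at least $t-2T_j$.
\begin{itemize}
\item[(i)] Suppose that $b_j<t-T_j$. Then $T_j\ge\nu$. At least $\lfloor\mu_jT_j\rfloor\ge\mu_jT_j/2$ followers complete in $[t-T_j,t]$. No delay exceeds $\nu$, so every witness arrives at or after $t-2T_j$.
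\item[(ii)] Suppose that $b_j\ge t-T_j$. The bound on quotes was shown above. The witnesses are the first $w$ followers, where $w\ge1$ because $b_j<f_j$ and $b_j+s_j\le t+2D$. The time $b_j+(w+1)s_j$ either exceeds $t+2D$ or equals $f_j+s_j$. By \eqref{eq:full},
\[
2ws_j\ge(w+1)s_j>t-b_j+\max\{D/2,h\}\ge T_j/4 .
\]
For the last inequality, use $t-b_j\ge-h/2$ if $T_j=D$, and $t-b_j>T_j/2$ otherwise.
\end{itemize}

The numbers $T_j$ take at most $L$ values. So one value $T$ is shared by servers of total rate at least $B\gamma/(4L)$. Together they have at least
\[
\frac{B\gamma T}{32L}\ge128KA\gamma T=8KrT
\]
witnesses. A witness who joins a low server completes there during $[t-2T,t+T]$. Since $rT\ge1$, at most $K(3rT+1)\le4KrT$ witnesses can do so. The others, at least $4KrT\ge8\gamma T$ of them, pay at least $\phi$ in the ladder.

Let $J=[t-2T,t+2T]$. By (b), at most $8\gamma T$ targets of level $u$ arrive in $J$. This is no more than the number of customers who complete during $J$ in $\cS$ and pay at least $\phi$ in the ladder. Every tempted target arrives in such an interval. A minimal subfamily of these intervals that covers all tempted targets of the day covers no point more than twice. Sum over this subfamily and over the days.\qed
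\end{proof}

\step{6} The ladder of Step 4 has guaranteed value $\Omega(\rho K)$.
\begin{proof}
Keep the setting of Step 5. Since $rh/4\ge\gamma D\ge1$, we may apply Step 2 with $h/4$ in place of $h$. The targets of level $u$ who see a delay above $h/4$ at the server with toll $\phi$ thus have weight at most $4Y(\phi)$.

Take any other target of level $u$ who is not tempted. By (a) we have $\phi\le ch/4$, so her toll plus waiting cost at that server is at most $ch/2$. This is less than $R$ by (a) and \eqref{eq:gap}. It is also less than her waiting cost at every low server. So she pays at least $\phi$.

Together with Step 5, this gives $7Y(\phi)\ge\rho/2^{u+1}$. Hence
\[
\phi\,Y(\phi)\ge\frac{\rho h}{112G}\ge\frac{\rho\eta_i}{224G}.
\]
This holds for every ladder in the infimum that defines the corresponding term of the guaranteed value. By \eqref{eq:eta}, the terms sum to at least $\rho K/5376$.\qed
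\end{proof}

This proves \textbf{Lemma \ref{lem:ladder}}. We do not know how to compute the numbers $y(\phi',\phi)$ efficiently. The algorithm instead keeps optimistic estimates and corrects them by simulation.

\begin{proof}[Theorem \ref{thm:alg}]
If no customer has $R>c$, no strategy earns anything. Otherwise take such a customer, let $w$ be the weight of her day, and let $\psi$ be the largest power of two below $R-c$. The $(1,1)$-ladder with toll $\psi$ makes a sale on that day, so its guaranteed value is at least $V_0=w\psi$.

Let $N$ be the weighted number of all customers. Let $\Phi$ be the set of powers of two in $[V_0/(2N),\max R]$, which has polynomial size and contains $\psi$. Deleting the tolls outside $\Phi$ from a ladder lowers its guaranteed value $V$ by at most $V_0$. Since $\max\{V-V_0,V_0\}\ge V/2$, restricting all tolls to $\Phi$ costs at most a factor $2$.

For each of the polynomially many pairs $(K,r)$ allowed in Lemma~\ref{lem:ladder}, set $\hat y(\phi',\phi)=N$ for all $\phi'<\phi$ in $\Phi\cup\{0\}$. Then repeat the following.
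\begin{enumerate}
\item By dynamic programming, find at most $K$ tolls $\phi_1<\phi_2<\cdots$ in $\Phi$ that maximize $\sum_i\phi_i\,\hat y(\phi_{i-1},\phi_i)$.
\item Simulate this ladder on all days. If $Y(\phi_i)<\frac12\hat y(\phi_{i-1},\phi_i)$ for some $i$, replace that estimate by $Y(\phi_i)$. Otherwise stop.
\end{enumerate}
The inequality $\hat y\ge y$ holds throughout. An update at least halves an estimate, and a positive estimate is at least the smallest weight of a day. So the loop stops after polynomially many rounds.

The tolls of a ladder at least double at each step. Hence the revenue of the final ladder is at least
\[
\frac12\sum_i\phi_iY(\phi_i)\ge\frac14\sum_i\phi_i\,\hat y(\phi_{i-1},\phi_i).
\]
This is at least a quarter of the largest guaranteed value of a $(K,r)$-ladder with tolls in $\Phi$. Return the best ladder over all pairs $(K,r)$ and apply Lemma~\ref{lem:ladder}.\qed
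\end{proof}

\section{Splitting strategy for memoryless arrivals}
The hard instances depend on who arrives when. We now show that the problem is much easier without this dependence.

\begin{definition}[memoryless arrivals]
There are $n$ classes $(R_i,c_i)$, which arrive in independent Poisson streams of rates $\lambda_i>0$. Either all jobs have size $1$ and delays are as above, or sizes are independent exponentials of mean $1$ and a server holding $k$ customers shows the delay $(k+1)s_j$. Revenue is the long-run expected toll income per unit time.
\end{definition}

\begin{theorem}\label{thm:poisson}
For memoryless arrivals, a polynomial-time algorithm finds a strategy with revenue at least $\OPT/C'$, where $C'$ is an absolute constant. Identical servers are output with their multiplicity in binary.
\end{theorem}

The proof allows upper limits in the definition of $\OPT$ and lower limits for the returned strategy. Again let $\mu=1$.

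\begin{definition}[plan]
A \emph{plan} is a list of \emph{offers} $(\phi_k,e_k,\kappa_k,x_k)$, $1\le k\le l$, with positive entries. The tolls $\phi_k$ and the cutoffs $\kappa_k$ are strictly increasing. The delays satisfy $e_k\ge1$ and, for $k\ge2$, $e_{k-1}-e_k\ge\phi_k/\kappa_k$. The \emph{clients} of offer $k$ are the classes with $\kappa_k\le c<\kappa_{k+1}$ and $R>\phi_k+ce_k$, where $\kappa_{l+1}=\infty$. Their total arrival rate must be at least $x_k$. The \emph{score} of the plan is
\[
\frac{\sum_k\phi_kx_k}{1+\sum_k(x_k+1/e_k)} .
\]
\end{definition}

The term $1/e_k$ pays for the first server of an offer. Deliberately slow service plays the role of Af\`eche's strategic delay \cite{afeche}. The factor $1/2$ for busy servers in the next proof is familiar from loss systems \cite{levi}.

\begin{lemma}\label{lem:build}
From a plan one can compute, in polynomial time, a strategy that earns at least a quarter of its score.
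\end{lemma}
\begin{proof}
For offer $k$, take $\lceil x_ke_k\rceil$ candidate servers with toll $\phi_k$ and rate $1/e_k\le1$. Share the value $\phi_kx_k$ equally among them. All candidates together have rate at most $\sum_k(x_k+1/e_k)$. Sort them by value per unit rate. Keep either the longest prefix of total rate at most $1$ or the next candidate alone, whichever has more value. If $n_k$ servers of offer $k$ are kept, then $\sum_k\phi_k\min\{x_k,n_k/e_k\}$ is at least the kept value, which is at least half the score.

Let $\tau_k$ be the expected time in $[0,T]$ during which no server of offer $k$ is idle. A client of $k$ strictly prefers an idle server of $k$ to balking and to all cheaper servers. Since arrivals are Poisson, the expected income in $[0,T]$ is at least $\sum_k\phi_kx_k(T-\tau_k)$. Counting the work done by the servers shows that it is also at least $\sum_k\phi_k(n_k/e_k)\tau_k$. Take the average of these two bounds.\qed
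\end{proof}

Call a plan \emph{rounded} if all $\phi_k$ and $x_k$ are powers of two, $x_k\ge\frac12\min\{1,\min_i\lambda_i\}$, each $\kappa_k$ is one of the $c_i$, and each $e_k$ is a power of $1+1/n$.

\begin{lemma}\label{lem:plan}
If some strategy has revenue $\rho>0$, some rounded plan has score at least $\rho/1280$.
\end{lemma}
\begin{proof}
We obtain the score $\rho/640$ without rounding the $x_k$. Rounding them down then loses at most a factor $2$.

Suppose first that one server, with toll $\theta$, earns at least $\rho/8$. Let $x$ be the smaller of $1$ and the total rate of the classes with $R\ge\theta+c$. Then $\theta x\ge\rho/8$. Use the single offer $(\phi,1,\min_ic_i,x)$, where $\phi$ is the power of two in $[\theta/2,\theta)$. Its score is at least $\rho/48$.

Otherwise, since at most three servers have rate above $1/4$, the servers of rate at most $1/4$ earn more than $\rho/2$. Define levels as in Section 3. Among these slower servers, select those of one level parity so that they earn more than $\rho/4$. In a given state, let $X$ be the total rate of the classes that would join a selected server, and let $F$ be the rate at which they would pay. The long-run average of $X$ is at most $1$, and that of $F$ exceeds $\rho/4$. So some state has
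\[
F\ge\rho(1+X)/8 .
\]

Fix this state and these classes. Two of them with equal $c$ are indifferent between their two choices. We may therefore assign all those with equal $c$ to the dearest server that any of them chooses. This preserves $X$ and does not lower $F$. Let $v_1<\dots<v_l$ be the levels that are now chosen, so that $l\le n$. Adding the preference inequalities of two classes shows that a class at a higher level has a larger $c$.

At level $v_k$, let $x_k$ be the total rate of the classes, $\kappa_k$ their smallest waiting cost, and $d_k$ their smallest delay. Then $d_k\ge4$ and $\sum_k1/d_k\le1$. Put $\phi_k=2^{v_k-3}$. Tolls at level $v_{k-1}$ are below $2^{v_k-1}$, so the choice of a class with cost $\kappa_k$ implies
\[
(d_{k-1}-d_k)/4\ge\phi_k/\kappa_k .
\]
Let $e_l$ be $d_l/4$, and let $e_{k-1}$ be $\max\{d_{k-1}/4,\ e_k+\phi_k/\kappa_k\}$, each rounded up to a power of $1+1/n$. By downward induction,
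\[
d_k/4\le e_k\le(1+1/n)^{l-k+1}d_k/4<d_k .
\]
Thus all classes at level $v_k$ are clients of offer $k$, and we have a plan. Its score is at least $(F/16)/(X+5)\ge\rho/640$.\qed
\end{proof}

\begin{proof}[Theorem \ref{thm:poisson}]
We may assume that some class has $R>c$. This class gives an explicit rounded plan with one offer, whose score $\sigma_0>0$ has polynomial bit length. In a plan with score at least $\sigma_0$, deleting the offers with toll below $\sigma_0/2$ loses at most half of the score. Only polynomially many rounded offers remain, because $\phi_k\le\max_iR_i$, $e_k\le\nu$ and $x_k\le\sum_i\lambda_i$.

Each constraint on a plan involves at most two consecutive offers. So the plans made of these offers are the source-to-sink paths of an acyclic graph of polynomial size. A plan has score at least $\sigma$ exactly when
\[
\sum_k\big(\phi_kx_k-\sigma(x_k+1/e_k)\big)\ge\sigma ,
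\]
which can be tested by a longest-path computation. Trying $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$ up to $\max_iR_i$ finds the best score within a factor $2$. Lemmas~\ref{lem:build} and~\ref{lem:plan} finish the proof.\qed
\end{proof}

For a supplier with a steady mix of customers, the score is thus a constant-factor estimate of the best revenue, and computing it needs no stationary distribution. By Theorem~\ref{thm:hard}, no efficiently computable estimate of this quality exists for general arrivals unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion and Future work}
For fixed-size jobs and arrivals given as weighted scenarios, the best exponent of $\nu$ in a polynomial-time approximation of the optimal splitting is $2/3$, assuming $\mathrm P\ne\mathrm{NP}$. The same hardness applies to deciding whether splitting helps at all. For memoryless arrivals a constant ratio is possible.

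The constant in Theorem~\ref{thm:poisson} is large, and we do not know whether an approximation scheme exists. The reduction in Theorem~\ref{thm:hard} uses weights, rewards and waiting costs of exponential range, so it leaves open the case of a common waiting cost. We have also not addressed the conjecture in \cite{shen} on equal tolls with variable job sizes.

\end{document}
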